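# How Many Reasoning Shortcuts Survive Discrimination?

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint set over bijective concept mappings is *discriminative* if exchanging two concepts never turns one valid mapping into another. Takemura, Inoue and Nishino showed that this property is necessary for the absence of reasoning shortcuts, and gave an example in which two shortcuts survive it. We ask how many can survive. For $n$ concepts and constraints on at most two outputs each, we prove that the maximum is
$$\left((1+o(1))\,\frac{n}{e^2}\right)^n .$$
This extends Taranenko's sharp bound on transversals of Latin squares to every discriminative set of binary constraints, with no assumption on its structure. For unary constraints the maximum is $n^{n/2+o(n)}$, and for each fixed arity $a\ge2$ it is $n!\,e^{-\Theta(n/a)}$. The upper bounds also hold without discrimination, provided one counts only the valid mappings that admit no valid exchange.

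## 1 Introduction

A neurosymbolic model takes a *reasoning shortcut* when it satisfies its constraints with the wrong concepts (Marconato et al. 2023). Takemura, Inoue and Nishino (2026) model this by a constraint set over bijections from $n$ neural outputs to $n$ concepts. One valid bijection is intended, and every other one is a shortcut. Their necessary condition for uniqueness is discrimination: no two valid bijections differ by a transposition.

Since the condition is not sufficient, it is natural to ask *how much ambiguity it removes*. With unrestricted constraints it removes very little, because the $n!/2$ even permutations form a discriminative set. Constraints such as digit sums, however, involve only a few outputs each. We answer the question in terms of this arity.

- *Binary constraints.* The largest possible fraction of valid bijections is $e^{-n+o(n)}$ (Theorems 1 and 3). This is our main result.
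- *Unary constraints.* The largest possible number of valid bijections is $(n!)^{1/2+o(1)}$ (Theorem 4).
- *Fixed arity $a\ge3$.* The largest fraction lies between $e^{-n/\lfloor a/2\rfloor-O(1)}$ and $e^{-\pi^2n/(12a)+o(n)}$ (Theorems 1 and 5).

**Example 1 (Motivating Example: Modular Addition).** Let outputs and concepts both be $\mathbb Z_n$, with $n$ odd, and require
$$\phi(i)+i\not\equiv\phi(j)+j\pmod n\qquad(i\ne j).$$
The identity is valid. In any valid mapping the sums $\phi(i)+i$ exhaust $\mathbb Z_n$. After the values at $i$ and $j$ are exchanged, the new sum $\phi(j)+i$ equals neither of the two vacated sums, so it repeats another one. The constraints are therefore discriminative.

For $n=3$ the valid mappings are the three rotations in the counterexample of Takemura et al. As $n$ grows, there are $(e^{-1/2}+o(1))\,n!^2/n^{n-1}=n!\,e^{-n+o(n)}$ of them (Eberhard, Manners and Mrazović 2019). By our main theorem, no discriminative binary constraint set exceeds this exponential rate.

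The main difficulty is that a transposition creates two new assignments, and excluding either one is enough. We show that such one-sided exclusion gives no asymptotic advantage.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves the binary result, Section 5 treats other arities, and Section 6 lists open questions. Appendix A contains the full proof of the structural theorem used in Section 4.

## 2 Related Works

### 2.1 Reasoning Shortcuts and Symmetry

Takemura et al. (2026) introduce discrimination and study the complexity of detecting, counting and repairing shortcuts. Xu (2026) extends their automorphism analysis to outputs with different domains. Neither asks how large the shortcut multiplicity can be under discrimination, and we know of no earlier treatment of this question.

### 2.2 Isolated Solutions

Paturi, Pudlák and Zane (1999) prove that an $a$-CNF on $k$ variables has at most $2^{k-k/a}$ solutions with no other solution at Hamming distance one. Feder and Motwani (2002) extend their method to larger domains. That notion of isolation concerns changes to one variable, which bijectivity already rules out.

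One can still pair up the outputs, fix the unordered pair of values on each pair, and apply the Boolean theorem. This bounds the surviving fraction by $2^{-\lfloor n/2\rfloor/a}$. For $a=2$ the base is about $0.841$, whereas the true base is $1/e\approx0.368$.

With unary constraints, valid mappings are perfect matchings and transpositions are switches (Dyer, Jerrum and Müller 2017). Kang and Legrand-Duchesne (2026) give degree conditions that exclude isolated matchings. They also note that regular graphs of large girth have many such matchings.

### 2.3 Entropy Bounds for Transversals

The closest result is Taranenko's (2015) theorem that a Latin square has at most $((1+o(1))n/e^2)^n$ transversals. Glebov and Luria (2016) proved it tight and reproved it with Radhakrishnan's (1997) random-order entropy method. Luria (2017) and Dai, Divoux and Kelly (2026) extend the bound to hypergraph matchings with small codegrees. These entropy proofs use the matching structure to identify the chosen elements that exclude a typical unused one. General binary constraints have no such structure. Transversals are discriminative by the argument of Example 1, so our theorem contains Taranenko's bound.

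Besides the entropy method, we use the fingerprints of Kleitman and Winston (1982), Szemerédi's (1978) energy increment, and the description of cuts by small samples (Frieze and Kannan 1999). Lemma 3 is in the spirit of regularity inheritance (Gerke et al. 2007). Theorem 5 uses decorrelation by conditioning (Raghavendra and Tan 2012) and the entropy method for counting four-cycles (see Kopparty and Rossman 2011).

## 3 Preliminaries

Let $N$ and $S$ be the sets of outputs and concepts, with $|N|=|S|=n$. A constraint has *arity at most $a$* if it depends on the values of at most $a$ outputs. For a constraint set $C$, let $\Phi_C$ be the set of valid bijections $N\to S$. The number of shortcuts is $|\Phi_C|-1$. Logarithms are natural and $H$ denotes entropy.

**Definition 1 (Isolation and Discrimination).** A mapping $\phi\in\Phi_C$ is *isolated* if exchanging any two of its values makes it invalid. The set $C$ is *discriminative* if all its valid mappings are isolated. Over constraint sets of arity at most $a$, let

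- $\mathrm{Disc}_a(n)$ be the maximum of $|\Phi_C|$ for discriminative $C$;
- $\mathrm{Iso}_a(n)$ be the maximum number of isolated mappings for arbitrary $C$.

Clearly $\mathrm{Disc}_a(n)\le\mathrm{Iso}_a(n)$.

We view $N\times S$ as a board, with outputs as rows and concepts as columns, and identify a partial bijection with its set of cells. The *cross cells* of $(i,x)$ and $(j,y)$ are $(i,y)$ and $(j,x)$. Each cell outside a bijection is a cross cell of exactly one pair of its cells.

**Definition 2 (Weighted Instance).** Fix $L\ge1$. An *instance of order $m$* consists of an $m\times m$ board, a weight $p(w)\in\{0\}\cup[1,L]$ on each cell $w$, and a symmetric *conflict* relation. Cells of positive weight are *allowed*. Conflicts occur only between allowed cells that share neither a row nor a column. A bijection is valid if its cells are allowed and no two conflict. The instance is *sparse* if each cell has at most $m^{1.1}$ conflicts.

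Every binary constraint set is an instance with weights $0$ and $1$. Larger weights will serve only to predict the mapping. If $\phi$ is isolated, then every pair of its cells satisfies at least one of the following:

- (a) a cross cell is not allowed;
- (b) a cross cell conflicts with a third cell of $\phi$;
- (c) the two cross cells conflict with each other.

**Remark 1 (Restriction).** Let $\phi$ be isolated and $F\subseteq\phi$. Delete the rows and columns of $F$ and forbid the cells that conflict with $F$. Then $\phi\setminus F$ is isolated in the resulting instance. It stays isolated if further cells outside $\phi$ are forbidden.

**Remark 2 (Fingerprints).** Let $I$ be an independent set in a graph. The Kleitman–Winston procedure repeatedly takes a vertex of maximum degree in the remaining graph, breaking ties by a fixed order. If the vertex is in $I$, it is recorded and deleted together with its neighbours. Otherwise it alone is deleted. The stopping rule depends only on the remaining graph. The recorded set, called the *fingerprint*, determines the whole run, and the rest of $I$ lies in the final graph.

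## 4 Theoretical Framework

We first construct discriminative sets with many valid mappings. We then establish a structural property of isolated mappings and convert it into a matching upper bound for arity two.

### 4.1 Many Shortcuts Can Survive

**Theorem 1 (Lower Bound).** For $n\ge a\ge2$,
$$\mathrm{Disc}_a(n)\ge n!\,\exp\left(-\frac{n}{\lfloor a/2\rfloor}-O(a^2)\right).$$

*Proof.* Let $k=\lfloor a/2\rfloor$ and split $N$ into $d=\lceil n/k\rceil$ groups of size at most $k$. Choose $h:N\times S\to\mathbb Z_d$ uniformly at random. For a group $B$, put $s_B=\sum_{i\in B}h(i,\phi(i))$. For every two groups $B\ne B'$, require that

1. $s_B\ne s_{B'}$, and
2. exchanging the values of any two outputs in $B\cup B'$ changes the set $\{s_B,s_{B'}\}$.

These constraints have arity at most $2k$. In a valid mapping the group sums exhaust $\mathbb Z_d$. A valid transposition within $B\cup B'$ would therefore preserve $\{s_B,s_{B'}\}$, contrary to (2). So the set is discriminative.

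Fix $\phi$. All conditions (1) hold with probability $d!/d^d\ge e^{-d}$. Condition on values of $h$ on $\phi$ for which they hold. A transposition within one group violates (2) with probability $1/d$, and one between two groups does so with probability $2/d^2$. These events are independent, since different transpositions have disjoint cross cells. None occurs with probability at least
$$(1-1/d)^{dk^2/2}\,(1-2/d^2)^{d^2k^2/2}=e^{-O(a^2)}.$$
Summing over $\phi$ shows that some $h$ attains the bound. ∎

### 4.2 Isolation Forces Local Load

For a partial bijection $F$, the *load* $K_F(w)$ is the number of cells of $F$ that conflict with $w$. In Example 1, a valid mapping puts load one on every unused cell. Isolation alone does not imply this.

**Example 2 (One-Sided Exclusion).** On $\{1,\dots,n\}$, require $\phi(i)\ge i$. The identity is isolated, yet half of the unused cells are allowed and have load zero.

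We therefore average the load locally, using a different direction for each of two kinds of conflict. A conflict of $z$ with $w$ has *type r* if the row of $w$ contains at least $m^{0.55}$ cells conflicting with $z$. Otherwise it has *type c*. Counting the cells $z\in F$ by type gives $K_F=K_F^{\rm r}+K_F^{\rm c}$. In a sparse instance, for each fixed $z$,
$$\text{each column has at most }m^{0.55}\text{ conflicts of type r, and each row at most }m^{0.55}\text{ of type c}.\tag{1}$$

**Definition 3 (Local Load).** A *grid* is a partition of the rows together with a partition of the columns. Its *blocks* are the products $b=N_b\times S_b$ of two parts. For a function $f$ on cells and $(i,x)\in b$, let $P^{\rm r}f(i,x)$ be the $p$-weighted average of $f$ over $\{i\}\times S_b$. Let $P^{\rm c}f(i,x)$ be the $p$-weighted average over $N_b\times\{x\}$. Averages over sets of weight zero are $0$. The *local load* is
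$$\kappa_F=P^{\rm r}K_F^{\rm r}+P^{\rm c}K_F^{\rm c}.$$
A grid is *$\varepsilon$-good* for $\phi$ if $\kappa_\phi(z)\ge1-\varepsilon$ for all but at most $\varepsilon m$ cells $z\in\phi$.

**Theorem 2 (Local Load).** Fix $\varepsilon\in(0,1)$ and $L,M,D\ge1$, and let $m$ be sufficiently large. Every sparse instance of order $m$ has a family $\mathfrak G$ of at most $\exp(m^{0.75})$ grids with the following property. With at most $m!\,e^{-Dm}$ exceptions, every isolated $\phi$ with $\sum_wp(w)K_\phi(w)^2\le Mm^2$ has an $\varepsilon$-good grid in $\mathfrak G$.

*Proof sketch.* Withhold a small random part of $\phi$ and regularize the load of the rest. By (1), the resulting grid has a short description. Cells of low local load then lie in rectangles where allowed cells of load zero are dense. The withheld cells admit almost no exchanges inside these rectangles. This confines many of them to a small set that can be predicted from the rest of $\phi$, and few bijections are so predictable. The full proof is in Appendix A. ∎

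### 4.3 Local Load Improves Prediction

From now on, $0<\varepsilon<1/10$ and $\log L=2+1/\varepsilon$. Fix an instance of order $m$, a valid $\phi$ and a grid. Define the *mass* and the *score* by
$$\mu=\sum_wp(w),\qquad\sigma=\sum_{z\in\phi}\log p(z).$$

A *round* reveals a random set $J\subseteq\phi$ containing each cell independently with probability $\beta$. Let $Y^{\rm r}$ and $Y^{\rm c}$ be the indicators of $K_J^{\rm r}>0$ and $K_J^{\rm c}>0$, and put
$$g=(1-Y^{\rm r})(1-Y^{\rm c})\exp\left(P^{\rm r}Y^{\rm r}+P^{\rm c}Y^{\rm c}\right).$$
Delete the rows and columns of $J$, and give the remaining cells weight $p'=\min\{L,pg\}$. Since $g$ takes values in $\{0\}\cup[1,e^2]$, this is the restricted instance of Remark 1 with new weights. Let $\mu'$ be its mass and $\sigma'$ the score of $\phi\setminus J$.

**Proposition 1 (One Round).** Suppose that $\beta K_\phi\le\varepsilon$ everywhere. Then:

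1. $\mathbb E\mu'\le(1-\beta)^2\left(\mu+\beta^2\sum pK_\phi^2\right)+Lm$.
2. $\mathbb E\sigma'\ge(1-\beta)\sigma$.
3. If the grid is $\varepsilon$-good for $\phi$, then $\mathbb E\sigma'\ge(1-\beta)\left((1-\varepsilon\beta)\sigma+(1-3\varepsilon)\beta m\right)$.

*Proof.* *Part 1.* On allowed cells put $g^{\rm r}=(1-Y^{\rm r})/(1-P^{\rm r}Y^{\rm r})$, with $0/0=0$, and define $g^{\rm c}$ likewise. Then $\sum pg^{\rm r}\le\mu$ and $\sum pg^{\rm c}\le\mu$. Moreover,
$$g\le g^{\rm r}+g^{\rm c}-1+Y^{\rm r}Y^{\rm c}.$$
If either indicator is $1$, this holds because the right side is nonnegative. Otherwise it reads $e^{u+v}\le\frac1{1-u}+\frac1{1-v}-1$ with $u,v\in[0,1)$. That follows from $(u+v)^j/j!\le u^j+v^j$ for $j\ge1$.

At a given cell, the two indicators depend on disjoint subsets of $\phi$, so $\mathbb E[Y^{\rm r}Y^{\rm c}]\le\beta^2K_\phi^2$. Hence $\mathbb E\sum pg\le\mu+\beta^2\sum pK_\phi^2$.

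A cell $w\notin\phi$ remains exactly when the two cells of $\phi$ in its row and column are outside $J$. This has probability $(1-\beta)^2$. Neither of these cells conflicts with $w$, so removing them from $J$ cannot increase $g(w)$. Thus $w$ contributes at most $(1-\beta)^2p(w)\,\mathbb Eg(w)$ to $\mathbb E\mu'$. The cells of $\phi$ contribute at most $Lm$.

*Parts 2 and 3.* For $z\in\phi$ we have $g(z)\ge1$, which gives Part 2. The value $g(z)$ is independent of whether $z\in J$, because $z$ has no conflicts in its own row or column. Since $1-(1-\beta)^K\ge(1-\varepsilon)\beta K$ when $\beta K\le\varepsilon$,
$$\mathbb E\log g(z)\ge(1-\varepsilon)\beta\,\kappa_\phi(z).$$
The cap $L$ can affect $z$ only if $\log p(z)>1/\varepsilon$, which holds for at most $\varepsilon\sigma$ cells of $\phi$. With a good grid, at least $(1-\varepsilon)m-\varepsilon\sigma$ cells therefore gain at least $(1-\varepsilon)^2\beta$ in expected log-weight. Each remains with probability $1-\beta$. ∎

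### 4.4 The Sharp Bound for Binary Constraints

**Theorem 3 (Binary Constraints).** Both $\mathrm{Disc}_2(n)$ and $\mathrm{Iso}_2(n)$ equal $\left((1+o(1))\,n/e^2\right)^n$.

*Proof.* Theorem 1 gives the lower bound. For the upper bound, fix $\varepsilon$ and let $n\to\infty$. Implicit constants may depend on $\varepsilon$.

*(1) Removing high degrees and loads.* Let $\phi$ be isolated. Run the procedure of Remark 2 on the conflict graph until its maximum degree is at most $n^{1.05}$. The fingerprint has at most $n^{0.95}$ cells, so there are $e^{o(n)}$ possibilities for it.

Next sample each cell of $\phi$ with probability $\varepsilon$. A cell of load $K$ conflicts with no sampled cell with probability at most $e^{-\varepsilon K}$, and $K^2e^{-\varepsilon K}<0.55/\varepsilon^2$. By Markov's inequality and a union bound, there is a sample of at most $1.5\varepsilon n$ cells such that the cells not conflicting with it satisfy
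$$\max K_\phi\le\log^2n,\qquad\sum K_\phi^2\le n^2/\varepsilon^2.\tag{2}$$
Let $F_0$ be the union of this sample and the fingerprint, so that $|F_0|\le2\varepsilon n$. Restrict by $F_0$, and forbid the cells deleted by the fingerprint procedure.

Group the isolated mappings by their fingerprint and $F_0$. One group gives a set $\Psi$ of isolated mappings in a common instance of order $n_0=n-|F_0|$. This instance has maximum degree at most $n^{1.05}$, and every member of $\Psi$ satisfies (2) in it. We claim that
$$\log|\Psi|\le n_0\log n_0-c(\varepsilon)n_0+o(n),\tag{3}$$
where
$$c(\varepsilon)=\int_0^{1/\varepsilon}e^{-u}\left(u+(1-4\varepsilon)\frac{1-e^{-\varepsilon u}}{\varepsilon}\right)du .$$
As $c(\varepsilon)\le2$, we may assume that $|\Psi|\ge n_0!\,e^{-2n}$.

*(2) Revealing a random mapping.* Choose $\psi\in\Psi$ uniformly and give every allowed cell weight $1$. Put $\beta=n^{-0.1}$ and run $t_*=\lceil1/(\varepsilon\beta)\rceil$ rounds. Let $m_t,\mu_t,\sigma_t$ be the order, mass and score after $t$ rounds. With $\rho_t=(1-\beta)^t$ we have $\mathbb Em_t=\rho_tn_0$.

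Put $\rho=e^{-1/\varepsilon}/3$. With probability $1-o(1)$, every $m_t$ is at least $\rho n$. When $m_t\ge\rho n$, the current instance is sparse, and by (2) Theorem 2 applies with $M=L/(\varepsilon\rho)^2$ and $D=3/\rho$. In that case we use the first grid of $\mathfrak G$ that is $\varepsilon$-good for the unrevealed part of $\psi$, if there is one. Otherwise we use the grid with one block.

Let the history $\mathcal H_t$ record the grids and revealed cells of the first $t$ rounds. It determines the current instance. For fixed choices of the revealed rows, there are at most $e^{o(n)}n_0!/m_t!$ histories, since $t_*n^{0.75}=o(n)$. If $m_t\ge\rho n$, each history has at most $m_t!\,e^{-3n}$ exceptional completions. Our assumption on $|\Psi|$ shows that each round uses a good grid with probability $1-o(1)$, uniformly in $t$.

*(3) Mass and score.* By (2), Proposition 1 applies in every round. Part 1 gives
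$$\mathbb E\mu_{t+1}/\rho_{t+1}^2\le\mathbb E\mu_t/\rho_t^2+O(\beta^2n^2+n),$$
so $\mathbb E\mu_t\le(1+o(1))(\rho_tn_0)^2$. Put $s_t=\mathbb E\sigma_t/(\rho_tn_0)$. Parts 2 and 3 give $s_{t+1}\ge(1-\varepsilon\beta)s_t+(1-4\varepsilon)\beta$, and hence
$$s_t\ge\frac{1-4\varepsilon}{\varepsilon}\left(1-(1-\varepsilon\beta)^t\right).\tag{4}$$

*(4) Entropy.* Given $\mathcal H_t$, apply Gibbs' inequality in each remaining row $i$, using the distribution proportional to the current weights $p$. It bounds the entropy of $\psi(i)$ by
$$\log\sum_xp(i,x)-\mathbb E\left[\log p(i,\psi(i))\mid\mathcal H_t\right].$$
By concavity of the logarithm and joint concavity of $m\log(\mu/m)$, the expected sum of these entropies is at most
$$\mathbb E\left[m_t\log(\mu_t/m_t)-\sigma_t\right]\le\rho_tn_0\left(\log(\rho_tn_0)-s_t+o(1)\right).$$
The next round selects each row with probability $\beta$, independently of $\psi$. Its grid has conditional entropy at most $n^{0.75}+1$. Subadditivity therefore gives
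$$H(\psi\mid\mathcal H_t)-H(\psi\mid\mathcal H_{t+1})\le n^{0.75}+1+\beta\rho_tn_0\left(\log(\rho_tn_0)-s_t+o(1)\right).$$
Also $H(\psi\mid\mathcal H_{t_*})\le\rho_{t_*}n_0\log n_0$. Since $\sum_{t<t_*}\beta\rho_t+\rho_{t_*}=1$, adding these inequalities yields
$$\log|\Psi|\le n_0\log n_0-n_0\sum_{t<t_*}\beta\rho_t\left(\log(1/\rho_t)+s_t\right)+o(n).$$
After inserting (4), the sum is a Riemann sum in $u=\beta t$ that converges to $c(\varepsilon)$. This proves (3).

*(5) Summing over groups.* There are at most $\binom nfn^f$ choices of $F_0$ with $f$ cells. Thus
$$\mathrm{Iso}_2(n)\le n^n\,e^{-c(\varepsilon)(1-2\varepsilon)n+o(n)}\sum_{f\le2\varepsilon n}\binom nf .$$
As $\varepsilon\to0$, we have $c(\varepsilon)\to2\int_0^\infty ue^{-u}\,du=2$, and the exponential rate of the binomial sum tends to $0$. ∎

## 5 Dependence on Arity

### 5.1 Unary Constraints

**Theorem 4 (Unary Constraints).** Both $\mathrm{Disc}_1(n)$ and $\mathrm{Iso}_1(n)$ equal $n^{n/2+o(n)}$.

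*Proof.* *Lower bound.* There is a Sidon set $A\subseteq\{1,\dots,\lfloor n/2\rfloor\}$ of size $\Omega(\sqrt n)$ (Erdős and Turán 1941), and it remains Sidon modulo $n$. Require $\phi(i)-i\in A$ in $\mathbb Z_n$. No $2\times2$ rectangle is entirely allowed, so these constraints are discriminative. A doubly stochastic matrix has permanent at least $n!/n^n$ (Egorychev 1981; Falikman 1981). Hence at least $(|A|/e)^n$ mappings are valid.

*Upper bound.* Join two allowed cells in distinct rows and columns if both cross cells are allowed. Isolated mappings are independent sets of this graph. By two applications of convexity, any $u\ge n^{3/2}\log n$ cells contain $\Omega(u^4/n^4)$ rectangles of size $2\times2$. So any such set of allowed cells induces a graph of maximum degree $\Omega(u\log^2n/n)$.

Run the procedure of Remark 2 until fewer than $n^{3/2}\log n$ cells remain. The fingerprint has $O(n/\log n)$ cells, which gives $e^{O(n)}$ possibilities. The rest of the mapping uses at most one remaining cell per row. By the AM–GM inequality, there are at most $(1+\sqrt n\log n)^n$ choices for it. ∎

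### 5.2 Higher Arity

**Theorem 5 (Fixed Arity).** For fixed $a\ge2$, we have $\mathrm{Iso}_a(n)\le n!\exp\left(-\frac{\pi^2}{12a}n+o(n)\right)$.

*Proof.* Choose an isolated $\phi$ uniformly, and independently order the rows at random as $i_1,\dots,i_n$. Let $z_k=(i_k,\phi(i_k))$ and $\mathcal H_s=(z_1,\dots,z_s)$. Put
$$h_s=H(\phi(i_{s+1})\mid\mathcal H_s,i_{s+1}),\qquad\delta_s=\log(n-s)-h_s\ge0 .$$
Then $H(\phi)=\log n!-\sum_s\delta_s$.

The difference $h_s-h_{s+1}$ is the mutual information of the next two values, given $\mathcal H_s$ and their rows. These differences sum to at most $\log n$, so all but $o(n)$ of them are at most $n^{-1/2}$. Fix $\varepsilon>0$ and such an $s\le(1-\varepsilon)n$. Put $m=n-s$ and $\tau=(s/n)^{a-1}$. We show that
$$2\delta_s\ge-\log(1-\tau)-o(1).\tag{5}$$
We may assume $2\delta_s\le\log(1/\varepsilon)$, since otherwise (5) holds.

Let $\pi$ be the law of $z_{s+1}$ given $\mathcal H_s$. Let $\nu$ be the joint law of $\mathcal H_s$ and two independent cells drawn from $\pi$. By Pinsker's inequality, $\nu$ is within total variation distance $o(1)$ of the law of $(\mathcal H_s,z_{s+1},z_{s+2})$. Let $E$ be the event that the history and the two cells are contained in a valid mapping. Let $E^\times$ be the same event for their cross cells. Then $\nu(E)=1-o(1)$.

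Exchanging the values at $i_{s+1}$ and $i_{s+2}$ violates a constraint that involves at most $a-1$ other rows. These rows all lie in the history with probability at least $\tau-o(1)$. Hence $\nu(E^\times)\le1-\tau+o(1)$.

Define a second law $\lambda$ as follows. Given the history, choose a remaining row $i$ uniformly and draw $x,y$ independently from $\pi(\cdot\mid i)$. Draw $j$ as a conditionally independent copy of $i$ given $(x,y)$. Output the history and the cells $(i,x),(j,y)$. Both cells have law $\pi$, whose entropy averaged over histories is $2\log m-\delta_s$. With all entropies conditioned on the history,
$$H(i,j,x,y)=2H(i,x,y)-H(x,y)\ge2(3\log m-2\delta_s)-2\log m .$$
Thus $\mathrm{KL}(\lambda\Vert\nu)\le2\delta_s$.

Every event $A$ satisfies $\mathrm{KL}(\lambda\Vert\nu)\ge\lambda(A)\log(1/\nu(A))-H_\lambda(\mathbf 1_A)$. Taking $A$ to be the complement of $E$ gives $\lambda(E)=1-o(1)$. The law $\lambda$ is symmetric in $x$ and $y$, so $\lambda(E^\times)=1-o(1)$. Taking $A=E^\times$ now gives (5).

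Sum (5) over $s$ and let $\varepsilon\to0$. The saving per row is at least
$$-\frac12\int_0^1\log(1-t^{a-1})\,dt=\frac12\sum_{j\ge1}\frac1{j\,(j(a-1)+1)}\ge\frac{\pi^2}{12a}.\qquad∎$$

## 6 Conclusion

The strength of discrimination depends on arity. Unary constraints can leave about the square root of the number of bijections. Binary constraints can leave a fraction $e^{-n+o(n)}$ and no more, so modular addition is extremal on the exponential scale.

Two questions remain open. For $a\ge3$ we have not determined the exact constant, and the ratio between our two exponents tends to $24/\pi^2\approx2.43$ as $a$ grows. For $a=2$, the regularity argument makes the $o(n)$ term decay very slowly, so Theorem 3 gives no useful estimate at benchmark sizes. We do not know whether $\mathrm{Disc}_2(n)\le n^{O(1)}\,n!\,e^{-n}$.

## A Full Proofs

We prove three lemmas and then deduce Theorem 2.

### A.1 Few Bijections Are Predictable

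**Lemma 1.** For all $\varepsilon,D>0$ there is $\xi>0$ with the following property. Assign to every partial bijection $F$ on an $m\times m$ board a list of at most $e^m$ sets, each with at most $\xi m^2$ cells. Then at most $m!\,e^{-Dm}$ bijections $\phi$ have a subset $F$ for which some listed set contains at least $\varepsilon m$ cells of $\phi\setminus F$.

*Proof.* Let $r=\lceil\varepsilon m\rceil$. Choose the $t\ge r$ rows not used by $F$, in at most $2^m$ ways. Choose $F$, in $m!/t!$ ways. Then choose a listed set, $r$ of its cells, and the remaining cells of $\phi$. The last choice can be made in $(t-r)!\le t!/r!$ ways. The total is at most
$$m!\,(2e)^m\,\frac{(\xi m^2)^r}{(r!)^2}\le m!\,(2e)^m\left(\frac{e^2\xi}{\varepsilon^2}\right)^r ,$$
which is small enough once $\xi$ is small. ∎

### A.2 Regular Grids Have Short Descriptions

For a block $b$, let $\mathrm{ex}_b(f)\ge0$ be the maximum of $\sum_{A\times B}f$ over rectangles $A\times B\subseteq b$. Let $\bar p$ be the function equal on each block to the unweighted average of $p$ there. Put
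$$\mathrm{err}_b(F)=\mathrm{ex}_b\big(p(K_F^{\rm r}-P^{\rm r}K_F^{\rm r})\big)+\mathrm{ex}_b\big(p(K_F^{\rm c}-P^{\rm c}K_F^{\rm c})\big)+\mathrm{ex}_b(\bar p-p).$$

**Lemma 2.** For all $L,M\ge1$ and $\eta>0$ there is $G$ such that the following holds for large $m$. Every sparse instance of order $m$ has a family $\mathfrak G$ of at most $\exp(m^{0.75})$ grids, each with at most $G$ blocks. For every partial bijection $F$ with $\sum pK_F^2\le Mm^2$, some grid in $\mathfrak G$ satisfies $\sum_b\mathrm{err}_b(F)\le\eta m^2$.

*Proof.* Fix $F$ and omit it from the notation. The *energy* of a grid is
$$\sum_w\left(p\,(P^{\rm r}K^{\rm r})^2+p\,(P^{\rm c}K^{\rm c})^2+\bar p^{\,2}\right)\le(M+L^2)m^2 .$$
Each of its three terms is the squared norm of an orthogonal projection, so none decreases under refinement. Start with one block. While the conclusion fails, one of the three terms of $\mathrm{err}_b$ sums over blocks to more than $\eta m^2/3$, and we refine as follows.

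*Third term.* Refine by the sides of the first maximizing rectangle in each block. This step is determined by $p$ and the current grid. By Cauchy–Schwarz, it raises the energy by at least $\eta^2m^2/9$.

*First term.* Let $A\times B$ be a maximizing rectangle in a block $b$, and let $k_i$ be the value of $P^{\rm r}K^{\rm r}$ on row $i$ of $b$. For $x\in S_b$ put
$$u(x)=\sum_{i\in A}\sum_{z\in F}c_{iz}(x)-\sum_{i\in A}p(i,x)k_i .$$
Here $c_{iz}(x)=p(i,x)$ if $z$ has a conflict of type r with $(i,x)$, and $c_{iz}(x)=0$ otherwise. The first term of $\mathrm{err}_b$ equals $\sum_Bu$.

Sample $A'\subseteq A$ and $F'\subseteq F$ by keeping each element independently with probability $q=m^{-0.3}$. Define the unbiased estimate
$$\hat u(x)=q^{-2}\sum_{i\in A'}\sum_{z\in F'}c_{iz}(x)-q^{-1}\sum_{i\in A'}p(i,x)k_i .$$
The variance of its first part is at most
$$q^{-1}\sum_i\Big(\sum_zc_{iz}\Big)^2+q^{-1}\sum_z\Big(\sum_ic_{iz}\Big)^2+q^{-2}\sum_{i,z}c_{iz}^2 .$$
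By (1), $\sum_ic_{iz}\le Lm^{0.55}$. Using also $K\le K^2$, these variances sum over $x$ to at most
$$LMm^2\left(q^{-1}+q^{-1}m^{0.55}+q^{-2}\right)=O(m^{2.85}).$$
The variances of the second part sum to at most $q^{-1}LMm^2$. Hence $\mathbb E\|\hat u-u\|_1=O(m^{1.925})$.

By Markov's inequality, there are samples of size $O(m^{0.7})$ with $\|\hat u-u\|_1=o(m^2)$. This remains true when each $k_i\in[0,m]$ in $\hat u$ is rounded to a multiple of $1/m$. The set $B'=\{x\in S_b:\hat u(x)>0\}$ is then described by $O(m^{0.7}\log m)$ bits, namely $A'$, $F'$ and the rounded $k_i$ for $i\in A'$. It satisfies
$$\sum_{B'}u\ge\sum_Bu-2\|\hat u-u\|_1 .$$

Do this in every block, and refine the column partition by all the sets $B'$. The sets $A$ need not be described. The function $p(K^{\rm r}-P^{\rm r}K^{\rm r})$ sums to at least $\eta m^2/4$ over the union of the rectangles $A\times B'$. This union is made up of sets over which the new operator $P^{\rm r}$ averages, and its weight is at most $Lm^2$. By Cauchy–Schwarz, the energy rises by at least $\eta^2m^2/(16L)$.

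*Second term.* Exchange rows and columns in the preceding argument, using the other half of (1).

The number of steps, and hence of blocks, is bounded in terms of $L,M,\eta$. Given the instance, the final grid is described by $O(m^{0.7}\log m)$ bits. Let $\mathfrak G$ consist of the final grids for all admissible $F$. ∎

### A.3 Sparse Sets Lie in Small Containers

In a graph that may have loops, let $e(Z,Z')$ count the adjacent ordered pairs in $Z\times Z'$.

**Lemma 3.** For all $\delta,\xi\in(0,1)$ there are $\ell$ and $\eta_0>0$ with the following property. Let a graph on a set $V$ with $|V|\le v$ satisfy
$$e(Z,Z')\ge\delta|Z||Z'|-\eta_0v^2\qquad\text{for all }Z,Z'\subseteq V.$$
Then there is a list of at most $(v+1)^\ell$ sets, each of size at most $\xi v$, such that every nonempty $X\subseteq V$ with $e(X,X)\le\delta|X|^2/20$ has at least half of its elements in one listed set.

*Proof.* Let $\lambda=1-\delta/4$. Choose $\ell$ with $e^{-\delta\ell/10}\le\xi$, and put $\eta_0=\xi\delta\lambda^\ell/2$. For a sequence of $l$ vertices, define $\omega(u)=2^{-j}$, where $j$ is the number of its terms adjacent to $u$. Call the sequence *admissible* if $\omega(V)\le\lambda^lv$. The empty sequence is admissible.

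For an admissible sequence of length $l<\ell$, let $Z$ be the set of vertices whose addition makes it inadmissible. If $Z$ is nonempty, then $\omega(V)>\lambda^\ell v$, and the neighbourhood of each vertex of $Z$ has weight less than $\delta\omega(V)/2$. Averaging the hypothesis over the level sets of $\omega$ gives
$$\tfrac\delta2|Z|\,\omega(V)\ge\delta|Z|\,\omega(V)-\eta_0v^2 .$$
So $|Z|\le\xi v$. Put $Z$ on the list.

For an admissible sequence of length $\ell$, list the set $\{u:\omega(u)\ge2^{-\delta\ell/5}\}$. Its size is at most $2^{\delta\ell/5}e^{-\delta\ell/4}v\le\xi v$.

Suppose that no set of the first kind contains half of $X$. Build an admissible sequence of length $\ell$ by choosing each term uniformly from $X\setminus Z$, for the current $Z$. In expectation, each term has at most $2e(X,X)/|X|\le\delta|X|/10$ neighbours in $X$. For some outcome, an average vertex of $X$ is therefore adjacent to at most $\delta\ell/10$ terms. At least half of $X$ is then adjacent to at most $\delta\ell/5$ terms, and so lies in the corresponding listed set. ∎

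### A.4 Proof of Theorem 2

*Constants.* Every use of Lemma 1 below has $D+1$ in place of $D$. Choose, in this order:

- $\alpha\in(0,1)$, so that Lemma 1 applies to sets of size $\alpha m^2$ that contain $\varepsilon m/2$ cells;
- $d=\varepsilon\alpha/(2L)$, $\delta=d^2$ and $\gamma=\delta/180$;
- $\xi\in(0,1)$, so that Lemma 1 applies to sets of size $2\xi m^2$ that contain $\gamma\varepsilon^2m/32$ cells;
- $\ell$ and $\eta_0$ from Lemma 3, and $\eta>0$ with $\sqrt\eta\le\min\{\xi,\eta_0/2\}$;
- $G$ and $\mathfrak G$ from Lemma 2;
- $\zeta=\frac\gamma2\left(\frac{\gamma\varepsilon^2}{16G}\right)^2$.

*(1) Two exceptional families.* First discard every valid $\phi$ that, for some grid in $\mathfrak G$, has at least $\varepsilon m/2$ cells in blocks with $\bar p<\alpha$. These blocks contain at most $\alpha m^2$ allowed cells. Lemma 1 with $F=\emptyset$ shows that at most $m!\,e^{-(D+1)m}$ mappings are discarded.

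Next discard every $\phi$ in which more than $\zeta m^2$ ordered pairs satisfy (c). To count these mappings, join two cells when their cross cells conflict. Taking cross cells is an involution on pairs, so the degrees of this graph sum to at most $m^{3.1}$. List the set of cells of degree above $m^{1.6}$, and the neighbourhood of each other cell. All these sets have at most $m^{1.6}$ cells, and one of them contains at least $\zeta m/2$ cells of $\phi$. Lemma 1 again gives at most $m!\,e^{-(D+1)m}$ mappings.

Now let $\phi$ be isolated, with $\sum pK_\phi^2\le Mm^2$. Suppose that it was not discarded and has no $\varepsilon$-good grid in $\mathfrak G$. We show that Lemma 1 also covers all such $\phi$.

*(2) Cells of low local load.* For each grid in $\mathfrak G$, at least $\varepsilon m/2$ cells of $\phi$ have $\kappa_\phi<1-\varepsilon$ and $\bar p\ge\alpha$. Round $P^{\rm r}K_\phi^{\rm r}$ up to a multiple of $\varepsilon/2$ at each of them. At most $2/\varepsilon$ values occur. So for some such value $\theta$, at least $\varepsilon^2m/4$ of these cells satisfy
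$$P^{\rm r}K_\phi^{\rm r}\le\theta,\qquad P^{\rm c}K_\phi^{\rm c}\le1-\theta-\varepsilon/2.\tag{6}$$
Let $X_b$ be the set of those cells in block $b$. Call $b$ *active* if $|X_b|\ge\varepsilon^2m/(8G)$. The active blocks contain at least $\varepsilon^2m/8$ of the cells.

*(3) Withholding cells.* For each pair of cells of $\phi$ satisfying (b), fix one such third cell as its *witness*. By sparsity, a cell is the witness of at most $m^{1.1}$ unordered pairs.

Choose $T\subseteq\phi$ by keeping each cell independently with probability $\gamma$, and put $T_b=T\cap X_b$. We require that, for every grid in $\mathfrak G$ and every active block,

- $|T_b|\ge\gamma|X_b|/2$, and
- at most $2\gamma^3|X_b|^2$ ordered pairs in $T_b$ have their witness in $T$.

The means of these two counts are $\gamma|X_b|$ and at most $\gamma^3|X_b|^2$. Changing the membership of one cell changes them by at most $1$ and $O(m^{1.1})$, respectively. The bounded differences inequality (McDiarmid 1989) bounds the probability of a one-sided deviation $t$ by $\exp(-2t^2/(mc^2))$ when each of $m$ independent variables has effect at most $c$. Each requirement therefore fails with probability at most $\exp(-\Omega(m^{0.8}))$. There are at most $2G\exp(m^{0.75})$ requirements, so some $T$ meets them all.

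Fix this $T$ and let $F=\phi\setminus T$. Take a grid in $\mathfrak G$ with $\sum_b\mathrm{err}_b(F)\le\eta m^2$, together with its $\theta$ and its sets $X_b$. The requirements hold for this grid, although it was chosen after $T$.

*(4) The withheld cells span few edges.* Let $W$ be the set of allowed cells with $K_F=0$. Define a graph $\Gamma$ on all cells by joining $(i,x)$ and $(j,y)$ whenever $(i,y),(j,x)\in W$. Loops are permitted.

If two distinct cells of $\phi$ are adjacent, then (a) fails for them. By isolation, either they satisfy (c) or they have a witness. That witness cannot lie in $F$, so it lies in $T$. For every active block and large $m$, it follows that
$$e(T_b,T_b)\le2\gamma^3|X_b|^2+\zeta m^2+m\le9\gamma|T_b|^2=\tfrac{\delta}{20}|T_b|^2.\tag{7}$$

*(5) Their surroundings are dense.* Let $V_b$ be the set of cells of $b$ satisfying (6) with $F$ in place of $\phi$. Within a block, the first condition depends only on the row and the second only on the column. So $V_b$ is a rectangle. It contains $X_b$ because $F\subseteq\phi$, and $\kappa_F\le1-\varepsilon/2$ on it.

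Call $b$ *regular* if $\mathrm{err}_b(F)\le\sqrt\eta\,|b|$. The irregular blocks contain at most $\sqrt\eta\,m^2\le\xi m^2$ cells in total. Let $b$ be regular with $\bar p\ge\alpha$. For every rectangle $A\times B\subseteq V_b$,
$$L\,|W\cap(A\times B)|\ge\sum_{A\times B}p\,(1-K_F)\ge\frac{\varepsilon\alpha}2|A||B|-\mathrm{err}_b(F).$$
The second inequality first replaces $K_F$ by $\kappa_F$, then uses $1-\kappa_F\ge\varepsilon/2$, and finally replaces $p$ by $\bar p$. Hence
$$|W\cap(A\times B)|\ge d|A||B|-\sqrt\eta\,|b|.\tag{8}$$

For $Z,Z'\subseteq V_b$ we have
$$e(Z,Z')=\sum_{i,j,x,y}\mathbf 1_Z(i,x)\,\mathbf 1_{Z'}(j,y)\,\mathbf 1_W(i,y)\,\mathbf 1_W(j,x).$$
For fixed $(j,x)$, the first two factors restrict $(i,y)$ to a rectangle in $V_b$. Applying (8) replaces $\mathbf 1_W(i,y)$ by $d$, with a total loss of at most $\sqrt\eta\,|b|^2$. Fixing $(i,y)$ and applying (8) again gives
$$e(Z,Z')\ge\delta|Z||Z'|-2\sqrt\eta\,|b|^2 .$$
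Thus Lemma 3 applies to $\Gamma$ on $V_b$, with $v=|b|$. If $b$ is also active, then by (7) one of the listed sets contains at least half of $T_b$.

*(6) Counting.* Take the union of these sets with all irregular blocks. It has at most $2\xi m^2$ cells. It contains at least half of $T_b$ for every active block, and hence at least $\gamma\varepsilon^2m/32$ cells of $\phi\setminus F$.

Given $F$, this union is determined by the grid, by $\theta$, and by a choice of at most one listed set per block. The number of possibilities is at most
$$\exp(m^{0.75})\cdot\frac2\varepsilon\cdot\left((m^2+1)^\ell+1\right)^G\le e^m .$$
By Lemma 1, there are at most $m!\,e^{-(D+1)m}$ such mappings $\phi$. Together with the two discarded families, this gives at most $3\,m!\,e^{-(D+1)m}\le m!\,e^{-Dm}$ exceptions. ∎
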